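# A Short Proof of the Information Locality Bound on Memory and Surprisal

Claude

*Autonomous unpublished manuscript*

## Contents

1. Formal Analysis and Proofs
   - 1.1 Mathematical Assumptions
   - 1.2 Proof of the Theorem
   - 1.3 The Bound with Memory Retrieval
   - 1.4 The Bound in Production
2. Examples with Exact Calculations

## 1 Formal Analysis and Proofs

This section gives a short proof of the Information Locality Bound Theorem of Hahn, Degen and Futrell (2020, Theorem 1; 2021). We evaluate a single quantity, the entropy of $T$ consecutive words, first exactly and then through the listener's predictions. The only facts needed about entropy are its nonnegativity, the chain rule, and that conditioning cannot increase it (Cover and Thomas, 2006).

### 1.1 Mathematical Assumptions

We begin with the model, which is that of Hahn et al. (2020). We write $w_{i\dots j}$ for $(w_i,\dots,w_j)$, which is empty when $j<i$.

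#### 1.1.1 Ingredient 1: The Language

A language is a stationary process $(w_t)_{t\in\mathbb Z}$ over a finite or countable vocabulary. The average surprisals with $t$ words of context and with the whole past are

$$S_t = \mathrm H[w_t\mid w_{0\dots t-1}],\qquad S_\infty=\mathrm H[w_t\mid w_{<t}].$$

Since conditioning cannot increase entropy, $S_t\ge S_\infty$. We take $S_0=\mathrm H[w_0]$ to be finite, and treat the degenerate case $S_0=\infty$ after the proof. For $t\ge1$, the conditional mutual information at distance $t$ is

$$I_t=\mathrm H[w_t\mid w_{1\dots t-1}]-\mathrm H[w_t\mid w_{0\dots t-1}]=S_{t-1}-S_t. \tag{1}$$

The first equality is the definition of $\mathrm I[w_t:w_0\mid w_{1\dots t-1}]$, and the second is stationarity.

#### 1.1.2 Ingredient 2: The Listener

A listener updates a memory state by a rule $m_t=M(w_{t-1},m_{t-1})$, and the joint process $(w_t,m_t)_{t\in\mathbb Z}$ is stationary. The listener's memory cost and average surprisal are

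$$H_M=\mathrm H[m_t],\qquad S_M=\mathrm H[w_t\mid m_t].$$

As in the original theorem, the 'No Mindreading' condition is not assumed, and $m_t$ need not be a function of the past words.

### 1.2 Proof of the Theorem

**Theorem 1** (Hahn, Degen and Futrell). *For every integer $T\ge1$ and every listener,*

$$H_M\le\sum_{t=1}^T tI_t\qquad\text{implies}\qquad S_M\ge S_\infty+\sum_{t>T}I_t .$$

*Proof.* We have

$$\begin{aligned}
\sum_{t=1}^T tI_t+TS_T&=S_0+\dots+S_{T-1} &&(2)\\
&=\mathrm H[w_{0\dots T-1}] &&(3)\\
&\le \mathrm H[m_0]+\sum_{t=0}^{T-1}\mathrm H[w_t\mid m_0,w_{0\dots t-1}] &&(4)\\
&\le H_M+TS_M. &&(5)
\end{aligned}$$

For (2), substitute $I_t=S_{t-1}-S_t$ and collect terms. Line (3) is the chain rule, and (4) is the chain rule for the larger entropy $\mathrm H[m_0,w_{0\dots T-1}]$. Line (5) holds because $m_0$ and $w_{0\dots t-1}$ determine $m_t$.

The hypothesis on $H_M$ now gives $S_M\ge S_T$. Finally, $I_{T+1}+\dots+I_N=S_T-S_N\le S_T-S_\infty$ for every $N>T$, so

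$$S_T\ge S_\infty+\sum_{t>T}I_t. \tag{6}$$

This proves the claim. □

Informally, one can transmit $T$ words by sending the listener's state once and then coding each word with the listener's predictions. This costs $H_M+TS_M$ bits, which cannot be less than the entropy of the words.

**Words of Infinite Entropy** If $S_0=\infty$, then $S_0\le H_M+S_M$ forces $S_M=\infty$ for every listener with finite memory cost, so the conclusion still holds. The theorem does not extend to $H_M=\infty$ (Section 2.2).

**Comparison with the Original Proof** The only earlier proof known to us is that of Hahn et al. (2020, Equations 13–23). It compares the listener with an observer of the infinite past. The excess $S_M-S_\infty$ is averaged over $T$ positions and bounded by a difference of two mutual informations. The central step, their Equation 20, expands $\mathrm I[w_{1\dots T}:w_{\le0}]$ into an infinite double series over pairs of positions and regroups it by distance. That expansion rests on the fact that entropies given a finite past converge to the entropy given the infinite past, which is usually proved by martingale convergence.

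The proof above has no counterpart to that step. It compares the listener with an observer of $T$ words, so (2)–(5) involve only finitely many random variables. The weights $t$, which originally come from counting pairs of positions, cancel in (2). The infinite past enters only through $S_N\ge S_\infty$, so the convergence theorem is not needed either. We retain two ideas from the original: unrolling the memory update (their Equation 16), and paying for the initial state once per block.

**Other Earlier Work** The individual ingredients are known. The quantity $\mathrm H[w_{0\dots T-1}]-TS_T$ is a finite-length estimate of excess entropy studied by Crutchfield and Feldman (2003), who also apply summation by parts, as in (2), to block entropies. The quantity $\mathrm H[m_0,w_{0\dots T-1}]$ is the *state-block entropy* of Crutchfield et al. (2010). For the minimal optimal predictor, it is linear in $T$ with the state entropy as intercept (Mahoney et al., 2011), and (5) is the corresponding inequality for an arbitrary listener. Related comparisons of Markov predictors with finite-state and optimal predictors are due to Feder et al. (1992) and Sharan et al. (2018). Our contribution is to observe that the memory budget in Theorem 1 is exactly the Crutchfield–Feldman estimate, so that the theorem reduces to $\mathrm H[w_{0\dots T-1}]\le\mathrm H[m_0,w_{0\dots T-1}]$.

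The proof of the main theorem is complete. The rest of this section shows that the same calculation yields the three variants given by Hahn et al. (2020).

**Measuring Memory by Mutual Information** Suppose that $m_0$ is independent of $w_{\ge0}$ given $w_{<0}$ ('No Mindreading'). Then Theorem 1 holds with $I_M=\mathrm I[m_0:w_{<0}]$ in place of $H_M$. Indeed, (4) becomes an equality when $\mathrm H[m_0]$ is replaced by $\mathrm I[m_0:w_{0\dots T-1}]$, and

$$\mathrm I[m_0:w_{0\dots T-1}]\le\mathrm I[m_0:w_{<T}]=I_M .$$

### 1.3 The Bound with Memory Retrieval

In the retrieval model, the listener obtains information $r_t$ from an unlimited store, predicts $w_t$ from $(m_{t-1},r_t)$, and updates working memory by $m_t=f(w_t,m_{t-1},r_t)$. The process $(w_t,m_t,r_t)_{t\in\mathbb Z}$ is stationary. The following is Theorem 2 of Hahn et al. (2020), with the two cutoffs ordered as their proof requires.

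**Theorem 2.** *Let $1\le T\le U$ be integers. If $\mathrm H[m_0]\le\sum_{t=1}^T tI_t$ and $\mathrm H[r_0]\le\sum_{t=T+1}^U I_t$, then*

$$\mathrm H[w_0\mid m_{-1},r_0]\ge S_\infty+\sum_{t>U}I_t .$$

*Proof.* Apply the chain rule to the list $m_{-1},r_0,w_0,\dots,r_{T-1},w_{T-1}$. The entries before $w_t$ determine $(m_{t-1},r_t)$, so (2) and (3) give

$$\sum_{t=1}^T tI_t+TS_T\le \mathrm H[m_0]+T\,\mathrm H[r_0]+T\,\mathrm H[w_0\mid m_{-1},r_0].$$

By the first hypothesis, $\mathrm H[w_0\mid m_{-1},r_0]\ge S_T-\mathrm H[r_0]$. By the second hypothesis and (1), this is at least $S_U$. Now apply (6) with $U$ in place of $T$. □

### 1.4 The Bound in Production

A speaker has a memory as in Section 1.1.2 and a production policy $q(w_t\mid m_t)$. The divergence of this policy from the language $p$ is

$$d_M^q=\mathbb E\log\frac{p(w_t\mid w_{<t})}{q(w_t\mid m_t)},$$

where the words in the expectation follow $p$. The following is Theorem 3 of Hahn et al. (2020).

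**Theorem 3.** *If $H_M\le\sum_{t=1}^T tI_t$, then $d_M^q\ge\sum_{t>T}I_t$ for every policy $q$.*

*Proof.* Cross-entropy is at least entropy, so $d_M^q=\mathbb E[-\log q(w_t\mid m_t)]-S_\infty\ge S_M-S_\infty$. Apply Theorem 1. □

## 2 Examples with Exact Calculations

We close with two artificial languages that mark the limits of Theorem 1.

### 2.1 Every Step Can Be Tight

Fix integers $1\le a\le T<b$. Let $(x_t)$ repeat a block of $a$ fair bits periodically, and let $(y_t)$ repeat a block of $b$ fair bits, with all $a+b$ bits independent. The language $w_t=(x_t,y_t)$ is stationary, with

$$S_t=\mathbf 1[t<a]+\mathbf 1[t<b],\qquad S_\infty=0.$$

Thus $I_a=I_b=1$, and all other $I_t$ vanish. The listener $m_t=x_{t-a\dots t-1}$ has $H_M=a$ and $S_M=1$. Each of the lines (2)–(5) equals $a+T$, and both inequalities in Theorem 1 are equalities.

### 2.2 The Memory Cost Must Be Finite

Add to these words an independent third component that is constant in time and has infinite entropy. Then $I_1=\infty$, while $I_b=1$ and $S_\infty=0$ as before. A listener storing the last $b$ words has $H_M=\infty$, which formally meets the hypothesis for $T=1$. Yet this listener has $S_M=0<I_b$. The one case left out in Section 1.2 is therefore a case in which the statement can fail.
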